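\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\K}{\mathsf{K}_{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lcx}{\le_{\mathrm{lcx}}}
\DeclareMathOperator{\bE}{\mathbf{E}}
\DeclareMathOperator{\Vol}{\mathbf{Vol}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Expectile-based measures of inequality\\ through the triangle inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{description}
\item[Abstract.] Cascos and Tarsia showed that suitably weighted and normalized integrals of the volumes of expectile regions are inequality indices for nonnegative integrable random vectors. We give a shorter proof of this result and of the length bounds, volume bounds and radial representations that accompany it. The argument rests on one reformulation: a number $x$ lies in the expectile region of an integrable variable $X$ at level $\alpha\le 1/2$ exactly when $|x-\bE X|\le(1-2\alpha)\bE|X-x|$. Convex-order consistency is then immediate, and the length bounds are instances of the triangle inequality. The moment bound for volumes still uses Urysohn's inequality, whose classical proof we include. The analysis of its dimensional constant reduces to the logarithmic convexity of the Gamma function and Stirling's formula, and gives strict monotonicity on all of $[1,\infty[$.

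\item[Key words.] Expectile regions, inequality indices, convex order, mean absolute deviation, volume bounds.

\item[AMS subject classifications.] 60E15, 62P20, 52A40, 33B15.
\end{description}

\section*{Introduction}

An index of inequality is expected to take values in the unit interval, to ignore the unit of measurement, and to increase with the convex order. The Gini index achieves this by measuring an area built from quantiles. Expectiles, introduced in~\cite{NP}, offer a second family of location functionals from which such areas can be built.

Much is known about the ordering properties of expectiles. Their monotonicity under the convex order goes back to~\cite{Bellini}. A converse for regular distributions, and two-sided bounds for inter-expectile ranges in terms of the mean absolute deviation, are given in~\cite[Theorems~9 and~14]{EK}. Representations through weighted means appear in~\cite{BKMR,Delbaen}, and a comparison with the mean in~\cite{LP}. In several dimensions, expectile regions and the associated depth are studied in~\cite{CO,DP}.

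On this basis, Cascos and Tarsia~\cite{CT} constructed the integrated expectile inequality indices. Their paper labels no statement as a theorem, and its main result is spread over several propositions. It says that, for nonnegative integrable vectors of any dimension and any weight with finite nonzero normalizing constant, the index is normalized, scale invariant and consistent with the linear-convex order, and that for a distinguished weight it is the normalized volume of a star-shaped set. Its quantitative side consists of bounds on the size of expectile regions, by the means in the nonnegative case and by the mean absolute deviation in general.

The present paper proves all of this from the criterion
\[
x\in E_X(\alpha)\quad\Longleftrightarrow\quad |x-\bE X|\le(1-2\alpha)\bE|X-x| .
\]
The criterion is not new in substance. It rearranges the formula for the inverse expectile function (see~\cite{Jones} and~\cite[equation~(4)]{EK}) and, after projection, the formula for expectile depth in~\cite[equation~(4.2)]{DP}. Our contribution is to use it as the only property of expectiles, which simplifies the proof in two ways. First, the separate computations with truncated means and partial moments in~\cite[Propositions~1.1 and~1.3]{CT} each become a use of the triangle inequality. Second, three facts that~\cite{CT} uses without proof are no longer needed as inputs: the description of the convex order by expectiles, the support function of the multivariate regions, and the properties of the inverse expectile function.

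A third simplification concerns the longest proof of~\cite{CT}, the study of the dimensional constant in its Appendix~D. The digamma estimates and local expansions used there are replaced by a comparison of chords of $\ln\Gamma$, which also gives a stronger conclusion. We keep from~\cite{CT} the enclosure in a box, the use of Tonelli's theorem, the two-point example and the idea of applying Urysohn's inequality. No result of that paper is assumed. Its discussion of risk measures and its supplementary Appendices~A--C are not treated here.

Section~\ref{sec:geometry} derives the criterion, the order characterization and the length bounds. Section~\ref{sec:star} deals with the star-shaped set, and Section~\ref{sec:index} contains the main result, Proposition~\ref{prop:main}. Section~\ref{sec:volume} proves the moment bound for volumes and analyzes its constant. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{sec:urysohn} supplies the required case of Urysohn's inequality.

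\section{Expectile geometry and absolute deviations}
\label{sec:geometry}

We describe expectile regions by an inequality in which expectiles no longer appear. All dimensions $d\ge1$ can then be handled together.

\subsection{Preliminaries and notation}

Let $L^1_d$ be the space of integrable random vectors in $\R^d$, and $L^1_{d,+}$ the subset of those with nonnegative components. Since $L^p\subseteq L^1$ for $p\ge1$, this covers every integrability class considered in~\cite{CT}. We write $\mu=\bE X$, $\Vol_d$ for Lebesgue measure, and $y_\pm=\max\{0,\pm y\}$.

The linear-convex order $X\lcx Y$ means that $\bE\varphi(\ip Xu)\le\bE\varphi(\ip Yu)$ for all $u\in\R^d$ and all convex $\varphi\colon\R\to\R$. For $d=1$ it is the convex order. By~\cite[Theorem~3.A.2]{SS}, it holds if and only if
\begin{equation}
\label{eq:order}
\bE X=\bE Y\quad\text{and}\quad \bE|\ip Xu-t|\le\bE|\ip Yu-t|\quad\text{for all }u\in\R^d,\ t\in\R .
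\end{equation}
The main result uses only the obvious half of this fact, that $X\lcx Y$ implies~\eqref{eq:order}.

For $X\in L^1_1$ and $0<\beta<1$, the expectile $e_X(\beta)$ is the solution $x$ of
\begin{equation}
\label{eq:def}
(1-\beta)\bE(X-x)_-=\beta\bE(X-x)_+ .
\end{equation}
For $X\in L^1_d$ and $0<\alpha\le1/2$, the \emph{expectile region} is
\[
E_X(\alpha)=\bigl\{x\in\R^d : e_{\ip Xu}(\alpha)\le\ip xu\le e_{\ip Xu}(1-\alpha)\ \text{ for all }u\in\Sph\bigr\}.
\]
For $d=1$ this is the interval $[e_X(\alpha),e_X(1-\alpha)]$. Throughout, $0<\alpha\le 1/2$ and
\[
s=1-2\alpha,\qquad\text{so that}\qquad 0\le s<1,\qquad
\frac{1+s}{1-s}=\frac{1-\alpha}{\alpha},\qquad \frac{2s}{1-s}=\frac{1-2\alpha}{\alpha}.
\]

\subsection{Expectile regions and the convex order}

\begin{proposition}
\label{prop:criterion}
Let $X\in L^1_d$. Then $x\in E_X(\alpha)$ if and only if
\begin{equation}
\label{eq:criterion}
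|\ip{x-\mu}u|\le s\bE|\ip{X-x}u|\qquad\text{for all }u\in\R^d .
\end{equation}
For $d=1$, the endpoints $a=e_X(\alpha)$ and $b=e_X(1-\alpha)$ are the unique solutions of
\begin{equation}
\label{eq:endpoints}
\mu-a=s\bE|X-a|,\qquad b-\mu=s\bE|X-b| .
\end{equation}
\end{proposition}

\begin{proof}
Let $X$ be scalar, and put $f_\pm(x)=x-\mu\pm s\bE|X-x|$. Since $2y_\pm=|y|\pm y$, equation~\eqref{eq:def} reads $f_+(x)=0$ for $\beta=\alpha$ and $f_-(x)=0$ for $\beta=1-\alpha$. The map $x\mapsto\bE|X-x|$ is $1$-Lipschitz and $s<1$, so $f_\pm$ are increasing bijections of $\R$. This proves~\eqref{eq:endpoints}. It also shows that $a\le x\le b$ is equivalent to $f_-(x)\le0\le f_+(x)$, that is, to $|x-\mu|\le s\bE|X-x|$. Applying this to each projection gives~\eqref{eq:criterion}.
\end{proof}

In particular, $\mu\in E_X(\alpha)$ and $E_X(1/2)=\{\mu\}$. The criterion involves the law of $X$ only through the quantities compared in~\eqref{eq:order}, which leads to the next statement.

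\begin{proposition}
\label{prop:order}
Let $X,Y\in L^1_d$. Then $X\lcx Y$ if and only if $E_X(\alpha)\subseteq E_Y(\alpha)$ for all $\alpha$.
\end{proposition}

\begin{proof}
Under~\eqref{eq:order}, replacing $X$ by $Y$ preserves the left-hand side of~\eqref{eq:criterion} and does not decrease the right-hand side. The inclusions follow.

Conversely, assume the inclusions. The level $1/2$ gives $\bE X=\bE Y$. Fix $u$ and $t$, and put $Z=\ip Xu-t$ and $Z'=\ip Yu-t$. We must show $\bE|Z|\le\bE|Z'|$. By continuity in $t$ and a change of sign of $(u,t)$, we may assume $\bE Z<0$. If $\bE|Z|=-\bE Z$, then $\bE|Z|=|\bE Z'|\le\bE|Z'|$. Otherwise choose $\alpha$ so that $s=-\bE Z/\bE|Z|\in{]0,1[}$, and set
\[
W=1+s\sgn Z>0,\qquad x=\bE[WX]/\bE W .
\]
Then $\bE[WZ]=0$, so $\ip xu=t$. Also $\bE[W(X-x)]=0$, that is, $x-\mu=s\bE[(X-x)\sgn Z]$. Hence $x$ satisfies~\eqref{eq:criterion}, and so $x\in E_X(\alpha)\subseteq E_Y(\alpha)$. The criterion for $Y$ now gives $s\bE|Z|=|\ip{x-\mu}u|\le s\bE|Z'|$.
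\end{proof}

The weight $W$ is the usual one in the representation of an expectile as a weighted mean; see~\cite{BKMR,Delbaen}. The converse implication is not needed for the indices.

\subsection{Bounds from the triangle inequality}

We now estimate the right-hand sides of~\eqref{eq:endpoints} by the triangle inequality, first through the origin and then through a point of the region. This yields~\cite[Propositions~1.1--1.3]{CT}.

\begin{proposition}
\label{prop:length}
Let $X\in L^1_1$, $\alpha<1/2$ and $E_X(\alpha)=[a,b]$. If $X\ge0$ and $\mu>0$, then
\begin{equation}
\label{eq:positive}
\frac{\alpha}{1-\alpha}\,\mu<a\le b<\frac{1-\alpha}{\alpha}\,\mu,
\qquad\text{and hence}\qquad b-a<\frac{1-2\alpha}{\alpha(1-\alpha)}\,\mu .
\end{equation}
If $X$ is non-degenerate, of any sign, then
\begin{equation}
\label{eq:centre}
b-a<\frac{1-2\alpha}{\alpha}\min_{m\in[a,b]}\bE|X-m| .
\end{equation}
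\end{proposition}

\begin{proof}
Let $X\ge0$ and $\mu>0$. If $a\le0$, then $\bE|X-a|=\mu-a>0$, contrary to~\eqref{eq:endpoints}. So $0<a\le b$. Since $\bE|X-x|<\mu+x$ for $x>0$, we get
\[
\mu-a<s(\mu+a),\qquad b-\mu<s(\mu+b),
\]
which is~\eqref{eq:positive}.

Let $X$ be non-degenerate, so that $a<\mu<b$ by~\eqref{eq:endpoints}. For $m\in[a,b]$,
\[
b-a=s\bigl(\bE|X-a|+\bE|X-b|\bigr)<s\bigl(2\bE|X-m|+b-a\bigr),
\]
which gives~\eqref{eq:centre}. To see that the inequality is strict, assume by symmetry that $m\ge\mu$. Then the event $\{X<m\}$ has positive probability, and on it $|X-a|<|X-m|+(m-a)$.
\end{proof}

If $X$ is constant or $\alpha=1/2$, then $a=b=\mu$, and the non-strict forms of these bounds are trivial. Integrating the length bounds against a nonzero weight for which the right-hand sides are integrable gives~\cite[Proposition~2.1 and Corollary~2.1]{CT}. Moreover, $E_X(\alpha)\subseteq\prod_iE_{X_i}(\alpha)$ by definition, so~\eqref{eq:positive} gives the following bound, which is~\cite[Proposition~5.2]{CT}.

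\begin{corollary}
\label{cor:box}
Let $X\in L^1_{d,+}$. Then
\[
\Vol_d[E_X(\alpha)]\le\Bigl[\frac{1-2\alpha}{\alpha(1-\alpha)}\Bigr]^d\prod_{i=1}^d\bE X_i .
\]
\end{corollary}

\section{The star-shaped set and its radial function}
\label{sec:star}

The regions of $X\in L^1_d$ are assembled in~\cite{CT} into the \emph{expectile star-shaped set}
\[
\cE_X=\cl\bigl\{(\alpha,\alpha x):0<\alpha\le1/2,\ x\in E_X(\alpha)\bigr\}\subseteq\R^{1+d}.
\]
Its radial function is found by solving~\eqref{eq:criterion} for $\alpha$. With the convention $0/0=0$,
\begin{equation}
\label{eq:rho}
x\in E_X(\alpha)\quad\Longleftrightarrow\quad
\alpha\le\varrho_X(x):=\frac12\Bigl(1-\sup_{u\in\Sph}\frac{|\ip{x-\mu}u|}{\bE|\ip{X-x}u|}\Bigr).
\end{equation}
Each ratio is at most $1$, so $0\le\varrho_X\le1/2$. The formula shows that $\varrho_X(x)=\inf_u\varrho_{\ip Xu}(\ip xu)$. For non-degenerate scalar $X$ it reads $\varrho_X=\min\{e_X^{-1},1-e_X^{-1}\}$, where $e_X^{-1}(x)=\bE(X-x)_-/\bE|X-x|$. The next result therefore contains~\cite[Propositions~3.1 and~5.6]{CT}.

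\begin{proposition}
\label{prop:star}
Let $X,Y\in L^1_d$. Then $\varrho_X(x)=\sup\{\vartheta\ge0:\vartheta(1,x)\in\cE_X\}$, and $X\lcx Y$ if and only if $\cE_X\subseteq\cE_Y$. For every $q\ge0$,
\begin{equation}
\label{eq:radial}
\int_0^{1/2}\alpha^q\Vol_d[E_X(\alpha)]\,d\alpha=\frac1{q+1}\int_{\R^d}\varrho_X(x)^{q+1}\,dx ,
\end{equation}
and for $q=d$ both sides equal $\Vol_{d+1}[\cE_X]$.
\end{proposition}

\begin{proof}
Both sides of~\eqref{eq:criterion} are continuous in $(\alpha,x)$. Thus the closure adds only points with first coordinate $0$, the origin among them, and the section of $\cE_X$ at height $\alpha$ is exactly $\alpha E_X(\alpha)$. The first two claims follow from~\eqref{eq:rho} and Proposition~\ref{prop:order}. Integrating the volumes of the sections gives the left-hand side of~\eqref{eq:radial} with $q=d$. Finally, by Tonelli's theorem, both sides of~\eqref{eq:radial} equal the integral of $\alpha^q$ over $\{(\alpha,x):0<\alpha\le\varrho_X(x)\}$.
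\end{proof}

\section{The inequality indices}
\label{sec:index}

Call a measurable weight $\psi\colon{]0,1/2]}\to{[0,\infty[}$ \emph{admissible} if
\[
0<\kappa^+_{\psi,d}:=\int_0^{1/2}\psi(\alpha)\Bigl[\frac{1-2\alpha}{\alpha(1-\alpha)}\Bigr]^d d\alpha<\infty .
\]
For $X\in L^1_{d,+}$ with positive means, put $\widetilde X=(X_i/\bE X_i)_{i\le d}$. The index of Cascos and Tarsia is
\[
I^e_{\psi,d}(X)=\frac1{\kappa^+_{\psi,d}}\int_0^{1/2}\psi(\alpha)\Vol_d[E_{\widetilde X}(\alpha)]\,d\alpha ,
\]
and it is set equal to $0$ when some component of $X$ vanishes almost surely. We can now prove their main result.

\begin{proposition}
\label{prop:main}
Let $d\ge1$, let $\psi$ be admissible, and let $X,Y\in L^1_{d,+}$.
\begin{enumerate}
\item[(i)] The index is law invariant, takes values in $[0,1]$, and satisfies $I^e_{\psi,d}(tX)=I^e_{\psi,d}(X)$ for $t>0$.
\item[(ii)] If $X\lcx Y$, then $I^e_{\psi,d}(X)\le I^e_{\psi,d}(Y)$.
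\item[(iii)] If $\psi(\alpha)=\alpha^d$ and $X$ has positive means, then $I^e_{\psi,d}(X)=\Vol_{d+1}[\cE_{\widetilde X}]/J_d$, where
\[
J_d=\frac12+d\,2^{d-1}\Bigl[\sum_{k=1}^d\frac1{k2^k}-\ln2\Bigr];\qquad\text{in particular }J_1=1-\ln2 .
\]
\item[(iv)] If $d=1$, the index is always smaller than $1$, and its supremum over all nonnegative integrable laws is $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The regions depend only on the law, and $\widetilde{tX}=\widetilde X$. The bound by $1$ is Corollary~\ref{cor:box} applied to $\widetilde X$.

(ii) The vectors have the same means. If one mean is zero, both indices vanish. Otherwise $\widetilde X$ and $\widetilde Y$ are images of $X$ and $Y$ under the same linear map, so $\widetilde X\lcx\widetilde Y$, and the direct half of Proposition~\ref{prop:order} applies.

(iii) By Proposition~\ref{prop:star}, it remains to check that $\kappa^+_{\psi,d}=J_d$. Substitute $t=(1-2\alpha)/(1-\alpha)$, integrate by parts, and expand a geometric series:
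\[
\kappa^+_{\psi,d}=\int_0^1\frac{t^d\,dt}{(2-t)^2}=1-d\int_0^1\frac{t^{d-1}\,dt}{2-t}
=1-d\,2^{d-1}\sum_{k\ge d}\frac1{k2^k}=J_d ,
\]
since $\sum_{k\ge1}1/(k2^k)=\ln2$.

(iv) The strict bound follows from~\eqref{eq:positive}. Let $X=1/p$ with probability $p$, and $X=0$ otherwise. Then $\mu=1$ and $\bE|X-x|=1+(1-2p)x$ on $[0,1/p]$, so~\eqref{eq:endpoints} is solved in that interval by
\[
a=\frac{1-s}{1+s(1-2p)},\qquad b=\frac{1+s}{1-s(1-2p)} .
\]
As $p\downarrow0$, these tend to the bounds in~\eqref{eq:positive}, and the index tends to $1$ by dominated convergence.
\end{proof}

\section{Multivariate moment bounds}
\label{sec:volume}

It remains to control the regions of a vector whose components may have any sign. The constant involved is
\begin{equation}
\label{eq:K}
\K(z)=\frac1{\Gamma(1+\frac z2)}\Biggl(\frac{\Gamma(\frac z2)}{2\,\Gamma(\frac{z+1}2)}\Biggr)^{z},\qquad z\ge1 .
\end{equation}
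For $z>1$, the recurrence $\Gamma(y+1)=y\Gamma(y)$ turns this into the expression
\[
\frac{2\,\Gamma(\frac z2)^{z-1}}{z\,(z-1)^z\,\Gamma(\frac{z-1}2)^z}
\]
used in~\cite{CT}. The form~\eqref{eq:K} has no singular factor at $z=1$, and $\K(1)=1$.

\subsection{Volume bounds}

Let $\sigma$ be the uniform probability on $\Sph$, and let $v_d=\pi^{d/2}/\Gamma(1+\frac d2)$ be the volume of the unit ball. We use the standard integral
\[
\int|\ip yu|\,d\sigma(u)=c_d\|y\|,\qquad c_d=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)} ,
\]
and note that $\K(d)=v_d(c_d/2)^d$. For a seminorm $h$ on $\R^d$, put $C_h=\{x:\ip xu\le h(u)\text{ for all }u\}$. Urysohn's inequality, proved in Appendix~\ref{sec:urysohn}, states that
\begin{equation}
\label{eq:urysohn}
\Vol_d[C_h]\le v_d\Bigl(\int h\,d\sigma\Bigr)^d .
\end{equation}
One more triangle inequality, this time through the mean, gives~\cite[Proposition~5.3]{CT}.

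\begin{proposition}
\label{prop:volume}
Let $X\in L^1_d$. Then
\begin{equation}
\label{eq:volume}
\Vol_d[E_X(\alpha)]\le\K(d)\Bigl(\frac{1-2\alpha}{\alpha}\Bigr)^d\bigl(\bE\|X-\mu\|\bigr)^d .
\end{equation}
\end{proposition}

\begin{proof}
Let $h(u)=\bE|\ip{X-\mu}u|$. For $x\in E_X(\alpha)$, the criterion gives $|\ip{x-\mu}u|\le s\,h(u)+s\,|\ip{x-\mu}u|$. Hence
\[
E_X(\alpha)\subseteq\mu+\frac s{1-s}\,C_h .
\]
Since $\int h\,d\sigma=c_d\bE\|X-\mu\|$, the claim follows from~\eqref{eq:urysohn}.
\end{proof}

Multiplying~\eqref{eq:volume} and the bound of Corollary~\ref{cor:box} by $\alpha^d$ and integrating, we obtain~\cite[Corollaries~5.1 and~5.2]{CT}.

\begin{corollary}
\label{cor:star}
Let $X\in L^1_d$. Then
\[
\Vol_{d+1}[\cE_X]\le\frac{\K(d)}{2(d+1)}\bigl(\bE\|X-\mu\|\bigr)^d .
\]
If $X\in L^1_{d,+}$, then also $\Vol_{d+1}[\cE_X]\le J_d\prod_i\bE X_i$.
\end{corollary}

\begin{remark}
No smaller constant depending only on $d$ works in~\eqref{eq:volume}. Let $X$ be uniform on $\Sph$. The right-hand side is then the volume of a ball of radius $sc_d/(1-s)$. Since $\bE|\ip{X-x}u|\ge c_d-\|x\|$ for unit $u$, the criterion shows that $E_X(\alpha)$ contains the centred ball of radius $sc_d/(1+s)$. The ratio of the two radii tends to $1$ as $\alpha\uparrow1/2$.
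\end{remark}

\subsection{The dimensional constant}

In~\cite[Proposition~5.4]{CT}, the function $\K$ is shown to decrease on $[2,\infty[$ and, by a separate argument, near $1$. Taking its $z$-th root settles the whole range at once. The same device is familiar for the volume of the unit ball, where $v_d^{1/d}$ decreases; see~\cite{AVV,QG}.

\begin{proposition}
\label{prop:K}
The function $\K$ is strictly decreasing on $[1,\infty[$, and $\K(z)\uparrow1$ as $z\downarrow1$. Moreover,
\[
\K(z)=\mathcal O\bigl(e^{z/2}z^{-(z+1/2)}\bigr),\qquad z\to\infty .
\]
\end{proposition}

\begin{proof}
Let $S(x,y)$ be the slope of the chord of $\ln\Gamma$ over $[x,y]$. As $\ln\Gamma$ is strictly convex, $S$ is strictly increasing in each argument. By~\eqref{eq:K} and $\Gamma(1)=1$,
\[
-\frac{\ln\K(z)}z=\ln2+\tfrac12\,S\bigl(\tfrac z2,\tfrac{z+1}2\bigr)+\tfrac12\,S\bigl(1,1+\tfrac z2\bigr).
\]
This function is strictly increasing and vanishes at $z=1$. So its product with $z$ is strictly increasing on $[1,\infty[$, and $\K$ is strictly decreasing. The limit at $1$ holds by continuity.

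For $z>1$, convexity also gives $\Gamma(\frac z2)^2\le\Gamma(\frac{z-1}2)\Gamma(\frac{z+1}2)=\frac2{z-1}\Gamma(\frac{z+1}2)^2$. Therefore, by Stirling's formula,
\[
\K(z)\le\frac{(2z-2)^{-z/2}}{\Gamma(1+\frac z2)}\sim\sqrt{e/\pi}\;e^{z/2}z^{-(z+1/2)} .\qedhere
\]
\end{proof}

Dividing by $2(z+1)$ gives the corresponding statements for the constant in Corollary~\ref{cor:star}, which form~\cite[Proposition~5.5]{CT}.

\section{Conclusions}
\label{sec:conclusions}

A scalar expectile region consists of the constants whose distance from the mean is at most a fixed fraction of their $L^1$-distance from the variable. Read in this way, the results of Cascos and Tarsia have a common source. Enlarging the latter distance gives convex-order consistency, bounding it by the triangle inequality gives the normalization, and solving for the fraction gives the radial function. Geometry beyond Tonelli's theorem enters only in the moment bound~\eqref{eq:volume}, on which Proposition~\ref{prop:main} does not depend.

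\appendix
\section{Proof of Urysohn's inequality for seminorms}
\label{sec:urysohn}

Inequality~\eqref{eq:urysohn} is classical and is quoted without proof in~\cite{CT}. To keep the paper self-contained, we give the standard argument by Minkowski symmetrization; see~\cite{BG} for an account of this technique.

Let $L=\max_{\Sph}h$, and let $\mathcal H$ be the set of seminorms $g\le L\|\cdot\|$ with
\[
\int g\,d\sigma=\int h\,d\sigma,\qquad \Vol_d[C_g]\ge\Vol_d[C_h].
\]
Its members are $L$-Lipschitz, and each $C_g$ lies in the ball of radius $L$. If $g_n\in\mathcal H$ and $g_n\to g$ uniformly on $\Sph$, every point lying in infinitely many $C_{g_n}$ lies in $C_g$. Hence $g\in\mathcal H$ by the reverse Fatou lemma. By the Arzel\`a--Ascoli theorem, $\mathcal H$ is compact, so some $g\in\mathcal H$ minimizes $\int g^2\,d\sigma$.

Let $R$ be the reflection in $w^\perp$, where $w\in\Sph$, and put $g'=(g+g\circ R)/2$. If $x,x'\in C_g$, then $(x+Rx')/2\in C_{g'}$. Suppose that $C_g$ meets the line $y+\R w$, with $y\perp w$, in the segment $y+[t_0,t_1]w$. Then $C_{g'}$ contains $y+\frac12(t-t')w$ for all $t,t'\in[t_0,t_1]$, and these points form a segment of the same length. By Fubini's theorem, $\Vol_d[C_{g'}]\ge\Vol_d[C_g]$, and so $g'\in\mathcal H$. Since
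\[
\int (g')^2\,d\sigma=\int g^2\,d\sigma-\frac14\int(g-g\circ R)^2\,d\sigma ,
\]
minimality forces $g=g\circ R$. Any two distinct unit vectors are exchanged by a reflection, so $g$ is constant on $\Sph$. Thus $C_g$ is the ball of radius $\int h\,d\sigma$, and $\Vol_d[C_h]\le\Vol_d[C_g]$ is~\eqref{eq:urysohn}. \qed

\end{document}
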